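# CAUSAL EFFICACY AND THE CURSE OF DEPENDENCE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Stinchcombe proposed that the curse of dimensionality in regression comes from letting the monotonic total variation of the target grow with the number, $d$, of regressors. This paper determines what a bound on that variation buys. Let $K$ bound the mutual information between complementary groups of regressors. Let $N$ be the worst-case sample size needed for mean absolute error $\epsilon$ when the target and its variation are bounded by 1, the noise is sub-Gaussian, and the copula of the regressors is known. For small $\epsilon$ and $d\ge (K+1)/\epsilon^2$, $\log N$ has exact order $(K+\log d)/\epsilon$. For fixed small $\epsilon$ and all $d$ and $K$, it has exact order $\min\{K,2^d\}+\log 2d$. With an unknown copula, we obtain the weaker upper bound $O((K+1)(K+\log 2d))$ at fixed $\epsilon$. No smoothness, sparsity, density bound, or mixing condition is assumed.

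## 1. INTRODUCTION

The problem is to estimate $f(x)=E(Y|X=x)$, $X\in\mathbb R^d$, from $n$ iid observations. Over a Lipschitz ball, the best attainable error is of order $n^{-1/(2+d)}$ (Stone 1982). In *Causal Efficacy and the Curse of Dimensionality*, Stinchcombe blamed the ball: it lets the regressors move the conditional mean by more and more as $d$ grows. He measured this causal efficacy by the monotonic total variation, $MTV(f)$, and suggested that it governs how the difficulty of regression depends on $d$.

His theorem gives fast rates on dense sets of targets tailored to the estimator. It leaves open how much data is needed when all that is known about a bounded target is that $MTV(f)\le1$. We answer this in terms of the *cut information* of the regressors,

$$J(X)=\max_{S\subset\{1,\dots,d\}} I(X_S;X_{S^c}),\tag{1.1}$$

where $I$ is mutual information. Let $N$ be the sample size needed for mean absolute error $\epsilon\le1/300$, in the worst case over designs with $J(X)\le K$, when the copula is known and the marginals are not. Theorem 1 shows that, up to universal constants,

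$$\log N\asymp \frac{K+\log d}{\epsilon}\qquad\text{whenever } d\ge \frac{K+1}{\epsilon^2}.\tag{1.2}$$

With constants depending on $\epsilon$, it gives $\log N\asymp\min\{K,2^d\}+\log 2d$ for all $d$ and $K$.

> At a fixed small error and with a known copula, bounded efficacy makes the worst-case data requirement polynomial in $d$ if and only if $K=O(\log d)$, and subexponential if and only if $K=o(d)$. With no bound on $K$, the requirement is doubly exponential.

The polynomial range includes strongly correlated designs, such as the factor models of §4.c. Theorem 2 gives a weaker upper bound when the copula is unknown. For Gaussian copulas with continuous marginals, the upper bound in (1.2) holds without knowledge of the copula.

Earlier upper bounds use smaller classes of targets,¹ independent regressors,² or rapid mixing. The closest work is of the last kind. Kanade and Mossel (2015) proposed learning with the eigenfunctions of a Gibbs sampler. Chandrasekaran, Gaitonde, Moitra and Vasilyan (2026) use random block resampling, as we do, to approximate noise-stable functions under binary designs that satisfy a Poincaré inequality after every conditioning on coordinates. Small cut information gives no such inequality: $d\ge2$ copies of one fair coin have $J=\log 2$, and their single-site sampler never moves. Our main tool, Lemma 5, counts the large eigenvalues of a trimmed block sampler that need not mix at all.

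Section 2 gives the lower bounds and the doubly exponential ceiling. Section 3 proves the main results, and §4 applies them. Complements and Conclusions follow.

¹ See Barron (1993) for neural network classes, and Fang, Guntuboyina and Sen (2021) for Hardy–Krause variation.

² The low-degree method of Linial, Mansour and Nisan (1993) was extended to unknown product designs on $\mathbb R^d$ by Harms and Yoshida (2020), whose use of quantile grids we follow. Biau (2026) gives minimax bounds for monotone targets of bounded total influence on the uniform binary cube.

## 2. WHERE THE CURSE SURVIVES

A bound on $MTV$ ties together the values of $f$ at points that lie on a common monotonic path. A design can weaken these ties by living on a set that such paths rarely meet.

**2.a. Notation and Preliminaries.** Write $[d]=\{1,\dots,d\}$. Logarithms are natural, and $c,C$ are positive universal constants that may change from line to line.

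**Definition 1.** A *monotonic chain* is a finite sequence $x^0,\dots,x^k$ in which each coordinate is either non-decreasing or non-increasing. Different coordinates may move in different directions. $MTV(f)$ is the supremum of $\sum_j|f(x^j)-f(x^{j-1})|$ over monotonic chains. $\mathcal F_d$ is the set of Borel $f:\mathbb R^d\to[-1,1]$ with $MTV(f)\le1$.

The set $\mathcal F_d$ lies between the balls of radius 1 and 2 in Stinchcombe's norm, $|f(0)|+MTV(f)$. Throughout, $f\in\mathcal F_d$ and $E(e^{\lambda(Y-f(X))}|X)\le e^{\lambda^2/2}$ for all $\lambda$. The *risk* of an estimator is $E|\hat f(X)-f(X)|$, with $X$ a fresh draw.

Let $F_i$ be the distribution function of $X_i$, let $\tau_1,\dots,\tau_d$ be independent uniforms, independent of $(Y,X)$, and put

$$U_i=(1-\tau_i)F_i(X_i-)+\tau_iF_i(X_i).\tag{2.1}$$

Each $U_i$ is uniform, and $X_i=F_i^{-1}(U_i)$ a.s. (Rüschendorf 2009). The law of $U$ is the *copula* of $X$. Data processing gives $J(U)=J(X)$. Also, $J(X)$ is at most the Kullback–Leibler divergence of the law of $X$ from any product law, and at most the entropy $H(X)$ when $X$ is discrete.

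**Definition 2.** $N(\epsilon,d,K)$ is the least $n$ with the following property. For each copula with $J\le K$, some estimator based on $n$ observations has risk at most $\epsilon$ for all marginals, all $f\in\mathcal F_d$, and all admissible noise. $N^*(\epsilon,d,K)$ is defined in the same way, except that one estimator must serve for all such copulas.

Both are non-decreasing in $K$, and $N\le N^*$.

**2.b. Sets That Chains Rarely Meet.**

**Lemma 1.** Suppose no monotonic chain contains more than $m$ distinct points of a finite set $B$. Suppose $P(X\in B)\ge\pi$, and $P(X=x)\le\beta$ for $x\in B$. If $\epsilon<\pi/(8m)$, then $N(\epsilon,d,J(X))>\pi/(2\beta)$.

*Proof:* A monotonic chain never returns to a point it has left. Hence $f=1_{B'}/(2m)$ belongs to $\mathcal F_d$ for every $B'\subset B$. Choose $B'$ uniformly and let $Y=f(X)$. If $n\le\pi/(2\beta)$, the unobserved points of $B$ have mass at least $\pi/2$. At each of them, any estimator has expected error at least $1/(4m)$. ∎

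**Example 1.** Let the $X_i$ be independent Bernoulli$(j/d)$, where $j\in[d]$. Let $B$ consist of the binary vectors with between $j$ and $4j$ ones. The number of ones has mean and median $j$, so we may take $\pi=1/4$ and $\beta=(j/d)^j$. Hamming distances add along monotonic chains, and $B$ has diameter at most $8j$, so we may take $m=9j$. Thus

$$N(\epsilon,d,0)>\tfrac18(d/j)^j\qquad\text{if }\epsilon<1/(288j).\tag{2.2}$$

**Example 2.** Let $\epsilon\le1/300$, $d\ge(K+1)/\epsilon^2$ and $K\ge4\log d$. Put $m=\lfloor1/(10\epsilon)\rfloor$. Let $r$ be the largest integer in $[1,d/m^2]$ with $4r\log(d/r)\le K$. Put $\ell=\log(d/r)\ge2\log m$ and $j=mr$. Since $r+1\le d/m^2$, maximality gives $r\ell>K/8$.

Following the Gilbert–Varshamov argument, let $B$ be a maximal set of binary vectors with $j$ ones and pairwise distances exceeding $2r$. At most $(ej/r)^r(ed/r)^r\le e^{2r\ell}$ vectors with $j$ ones lie within distance $2r$ of a given one. Therefore

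$$|B|\ge\binom dj e^{-2r\ell}\ge e^{mr\ell/2-2r\ell}\ge e^{mr\ell/4}.$$

As $B$ has diameter at most $2mr$, a chain contains at most $m$ of its points.

Let $X$ be uniform on $B$. The Binomial$(d,j/d)$ law has mode $j$, so the divergence of $X$ from the product law of Example 1 is at most $2r\ell+\log(d+1)$. Since $r\ell\ge\log d$, this is at most $4r\ell\le K$. Lemma 1 gives

$$N(\epsilon,d,K)>\tfrac12e^{mK/32}.\tag{2.3}$$

**Example 3.** This is a case of a construction of de Bruijn (see Kruskal 1953). For $1\le k\le2^{d-1}$, take distinct $\omega^1,\dots,\omega^k\in\{-1,+1\}^d$ with first coordinate $+1$, and let

$$B=\Big\{\sum_{l\le k} b_l3^{-l}\omega^l:b\in\{0,1\}^k\Big\}.$$

If $x,y\in B$ first differ in digit $l$, the sign vector of $y-x$ is $\omega^l$ if that digit rises and $-\omega^l$ if it falls. Three distinct points on a chain would force one binary digit to rise twice or to fall twice. So we may take $m=2$. The uniform law on $B$ has $J\le k\log2$, whence

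$$N(\epsilon,d,k)>2^{k-1}\qquad\text{if }\epsilon<1/16.\tag{2.4}$$

**2.c. The Ceiling.** Example 3 is doubly exponential when $k=2^{d-1}$. No design is worse than doubly exponential.

**Lemma 2.** For $\epsilon\le1/2$, $\log N^*(\epsilon,d,\infty)\le C2^d\log(1/\epsilon)$.

*Proof:* Put $D=2^{d-1}$, $r=\lceil4/\epsilon\rceil$ and $n=r^{3D+1}$. Any list of $r^{3D}$ points contains $r^3$ that can be ordered into a monotonic chain: sort by the first coordinate, then apply the Erdős–Szekeres theorem to each other coordinate in turn.

To predict at $x$, list $x,X_1,\dots,X_n$ in random order. By a fixed rule, remove disjoint chains of $r^3$ terms until fewer than $r^{3D}$ terms remain. Cut each chain into $r$ consecutive runs of $r^2$ terms. If $x$ falls in a run, predict the average response of its other members. Otherwise predict 0.

Given the list, the position of a fresh draw is uniform. It is left over with probability at most $1/r$. The oscillations of $f$ on the runs of one chain sum to at most 1, so they contribute at most $1/r$. The noise contributes at most $(r^2-1)^{-1/2}$. The risk is at most $4/r$, and averaging the estimator over the random order does not raise it. ∎

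## 3. RATES GOVERNED BY DEPENDENCE

Resample the regressors one block at a time, each block conditionally on the others. Whatever the design, one sweep traces a monotonic chain, because each coordinate moves at most once. With $m$ blocks, a typical step therefore changes $f$ by at most $1/m$. The level sets of $f$ are then close to the leading eigenspace of the resampling operator. The work lies in bounding the dimension of that space.

Throughout this section, $U$ has copula $\nu$ with $J(U)\le K<\infty$, and $0<\epsilon\le1/2$. Let $\mathcal G$ be the set of Borel $g:(0,1)^d\to[-1,1]$ with $MTV(g)\le1$. Quantile functions preserve monotonic chains, so $f(X)=g(U)$ for some $g\in\mathcal G$.

**3.a. Information.** Since $I(U_{[i-1]};U_i)\le K$ for each $i$, induction shows that $\nu$ has a density $w$. Let $w_S$ be the density of $U_S$, with $w_\emptyset=1$, and put

$$\iota_S=\log\frac{w}{w_Sw_{S^c}}(U).$$

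By assumption $E\iota_S\le K$. The next lemma finds one random variable that controls every $\iota_S$.³

**Lemma 3.** The variable $W=2^{1-d}\sum_{T\subset[d]}\iota_T$ satisfies $EW^+\le2K+2$, and $Ee^{(\iota_S-W)/4}\le1$ for every $S$.

*Proof:* Put $\Delta(S,T)=\log\frac{w_{S\cup T}w_{S\cap T}}{w_Sw_T}(U)$. Since $w_Sw_T/w_{S\cap T}$ is a probability density, $Ee^{-\Delta(S,T)}\le1$. Cancelling terms shows that

$$\iota_S+\iota_T-\iota_{S\triangle T}=\Delta(S,T)+\Delta(S^c,T^c)+\Delta(S\cup T,S^c\cup T^c)+\Delta(S\cap T,S^c\cap T^c).$$

Apply this to the pair $(T,T\triangle S)$. Hölder's inequality gives $Ee^{(\iota_S-\iota_T-\iota_{T\triangle S})/4}\le1$. Averaging over $T$ and using Jensen's inequality gives the second claim. Its case $S=\emptyset$ yields $EW^-\le(4/e)Ee^{-W/4}<2$. Finally, $EW\le2K$. ∎

³ It is a pointwise form of the fact that a random set attains, on average, at least half the maximum of a non-negative symmetric submodular function (Feige, Mirrokni and Vondrák 2011).

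**3.b. Grids.** Divide each axis into $q$ equal intervals. Let $Z\in[q]^d$ index the cell containing $U$, and let $g_q(z)$ be the value of $g$ at the center of cell $z$. Then $MTV(g_q)\le1$ and $J(Z)\le K$.

**Lemma 4.** If $A\ge1$, $q\ge e^{3A}$ and $g\in\mathcal G$, then
$$E\big(1_{\{W\le A\}}|g(U)-g_q(Z)|\big)\le9de^{-A/4}.$$

*Proof:* Let $V(u)$ be the supremum of the variation of $g$ along chains that end at $u$ and are non-decreasing in every coordinate. Both $V$ and $V-g$ are non-decreasing, with ranges in intervals of lengths $b=1$ and $b=2$ respectively. Let $v$ be either one, extended to a non-decreasing function on $\mathbb R^d$ with the same bounds. Such functions are Lebesgue measurable.

The values of $v$ at $u$ and at the center of its cell differ by at most $v(u+\mathbf 1/q)-v(u-\mathbf 1/q)$. Changing one coordinate at a time writes this as $\sum_iv_i(u)$, where $0\le v_i\le b$ and $\int v_i\,du_i\le2b/q$.

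On the event $\iota_{\{i\}}\le2A$ we have $w\le e^{2A}w_{[d]\setminus\{i\}}$. This event therefore contributes at most $2be^{-A}$ to $Ev_i(U)$. By Lemma 3, $P(W\le A,\ \iota_{\{i\}}>2A)\le e^{-A/4}$. Sum over $i$ and over the two choices of $v$. ∎

**3.c. The Spectrum.** For a measure $p$ on $[q]^d$, let $p_S(z)$ be the mass of $\{z':z'_S=z_S\}$. If $p$ is a probability, let $p_{(i)}(z)$ be the conditional probability of $z_i$ given $z_1,\dots,z_{i-1}$, and put $p^S=\prod_{i\in S}p_{(i)}$. Then $p=p^Sp^{S^c}$, and

$$E_p\big(p_S/p^S\big)\le\sum_z p_S(z)\,p^{S^c}(z)=1.\tag{3.1}$$

For the equality, first sum over the coordinates outside $S$, in decreasing order. This is a pointwise form of the chain rule step in the proof of Shearer's entropy inequality.

Fix an integer $m\ge2$, a number $L\ge1$, a probability $p$, and a measure $\gamma\le p$ on whose support every $p_{(i)}\ge e^{-L}$. Let $\Pi_S$ be conditional expectation given $z_S$ under $\gamma$. Let the random set $S$ contain each coordinate independently with probability $1-1/m$. Define

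$$\Gamma_S=\{\gamma_S\ge e^{-L}p^S\},\qquad Qu=E_S\big[1_{\Gamma_S}\Pi_S(1_{\Gamma_S}u)\big].\tag{3.2}$$

The operator $Q$ is self-adjoint on $L^2(\gamma)$, with spectrum in $[0,1]$. Its kernel with respect to $\gamma$ is symmetric and non-negative, has row integrals at most 1, and is bounded by $e^{(d+1)L}$.

**Lemma 5.** $Q$ has at most $\exp(Cm(L+\log d))$ eigenvalues in $[1/2,1]$, counted with multiplicity.

*Proof:* We show that $Q$ flattens tall densities, and then count eigenvalues through a high power of $Q$.⁴ Put $\eta=2^{-16}$ and $\Lambda_0=56mL/\eta$.

*Step 1.* Suppose $\Lambda\ge\Lambda_0$, $0\le u\le e^\Lambda$ and $\int u\,d\gamma=1$. We claim that $Qu=u'+u''$, with both terms non-negative and

$$u'\le e^{(1-1/(2m))\Lambda},\qquad \int u''d\gamma\le\eta.\tag{3.3}$$

Draw $z$ from $\rho=u\gamma$, independently of $S$, and put $\zeta_i=\log(\rho_{(i)}/p_{(i)})(z)$. Then $\zeta_i\le L$, $Ee^{-\zeta_i}\le1$, and $\sum_i\zeta_i=\log(\rho/p)\le\Lambda$. The elementary inequality $t^2\le(2+L)(e^{-t}-1+t)$, valid for $t\le L$, gives

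$$\sum_iE\zeta_i^2\le(2+L)\sum_iE\zeta_i\le3L\Lambda.$$

Given $z$, the sum $\sum_{i\in S}\zeta_i$ has mean at most $(1-1/m)\Lambda$ and variance at most $m^{-1}\sum_i\zeta_i^2$. By Chebyshev's inequality, it exceeds $(1-1/m)\Lambda+\Lambda/(4m)$ with probability at most $48mL/\Lambda$. By (3.1) applied to $\rho$, $\log(\rho_S/\rho^S)$ exceeds $\Lambda/(8m)$ with probability at most $e^{-\Lambda/(8m)}\le8m/\Lambda$.

These two events have total probability at most $\eta$. If neither occurs and $z\in\Gamma_S$, then, because $L\le\Lambda/(8m)$,

$$\log\frac{\rho_S}{\gamma_S}\le L+\log\frac{\rho_S}{\rho^S}+\sum_{i\in S}\zeta_i\le\Big(1-\frac1{2m}\Big)\Lambda.$$

The bracket in (3.2) is at most $\rho_S/\gamma_S$, which is a function of $z_S$. Split the bracket according to whether this ratio exceeds $e^{(1-1/(2m))\Lambda}$, and average over $S$. The integral of the exceeding part is at most the probability that $z\in\Gamma_S$ and the ratio exceeds the bound. This proves (3.3).

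*Step 2.* Put $\Lambda_j=(1+\frac1{4m})^j\Lambda_0$ and
$$\mathcal U_j=\Big\{u:0\le u\le e^{\Lambda_j},\ \int u\,d\gamma\le1\Big\}.$$
Each $\mathcal U_j$ is mapped into itself by $Q$. For $j\ge1$,

$$Q\,\mathcal U_j\subset\mathcal U_{j-1}+\eta\,\mathcal U_{j+1}.\tag{3.4}$$

To see this, note that $e^{\Lambda_j}\le\eta e^{\Lambda_{j+1}}$. If $\int u\,d\gamma\le\eta$, then $Qu\in\eta\,\mathcal U_{j+1}$. Otherwise apply Step 1 to $u/\int u\,d\gamma$ with $\Lambda=\Lambda_{j+1}$, and rescale. The first part lies in $\mathcal U_{j-1}$ because $(1-\frac1{2m})(1+\frac1{4m})^2\le1$. The second has integral at most $\eta$ and is bounded by $Qu\le e^{\Lambda_j}$.

*Step 3.* Put $j=\lceil5m\log2d\rceil$ and $t=2j$. Every row $u$ of the kernel of $Q$ lies in $\mathcal U_j$. Expand $Q^tu$ by repeated use of (3.4), with no further splitting of a term once it reaches level 0. There are at most $2^t$ terms.

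The terms that reach level 0 sum to at most $M=2^te^{\Lambda_0}$. Every other term has moved up at least $t/4$ times, so these terms have total integral at most $2^t\eta^{t/4}=8^{-t}$. Thus the kernel $k$ of $Q^{t+1}$ satisfies

$$\int(k(z,\cdot)-M)^+d\gamma\le8^{-t}\qquad\text{for all }z.$$

By symmetry and the Schur test, the operator with kernel $(k-M)^+$ has norm at most $8^{-t}$. The operator with kernel $\min\{k,M\}$ has squared Hilbert–Schmidt norm at most $M\iint k\,d\gamma\, d\gamma\le M$. It maps each unit eigenfunction of $Q$ with eigenvalue at least $1/2$ to a vector of length at least $2^{-t-1}-8^{-t}\ge2^{-t-2}$. An orthonormal set of such eigenfunctions therefore has at most $4^{t+2}M$ members. ∎

⁴ Relating the expansion of small sets to the number of large eigenvalues is an idea of Arora, Barak and Steurer (2010).

**3.d. Approximation and Estimation.**

**Lemma 6.** Let $A\ge1+\log d$, let $m\ge2$ be an integer, and let $G\subset\{W\le A\}$ be a Borel subset of the cube. There is a family of at most $\exp(e^{CmA})$ functions, with values in $[-1,1]$, that contains for each $g\in\mathcal G$ an $h$ with

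$$\int_G|g-h|\,d\nu\le\frac{4\nu(G)}m+Cde^{-A/6}.$$

*Proof:* Take $q=\lceil e^{3A}\rceil$ and $L=2\log q$, and let $p$ be the law of $Z$. Set $\gamma(z)=P(Z=z,U\in G)$ if every $p_{(i)}(z)\ge q^{-2}$, and $\gamma(z)=0$ otherwise. This discards mass at most $d/q$. We may assume that the total mass, $|\gamma|\le\nu(G)$, is positive.

First we show that trimming to $\Gamma_S$ costs little. Evaluating at $Z$, write

$$\log\frac{p^S}{p_S}-W=\log\frac{p_{S^c}}{p^{S^c}}+\Big(\log\frac p{p_Sp_{S^c}}-\iota_S\Big)+(\iota_S-W).$$

The exponential of the first term has mean at most 1 by (3.1). So does the exponential of the second, as one sees by integrating $w_Sw_{S^c}$ over each cell. Lemma 3 and Hölder's inequality, with weights $\frac16,\frac16,\frac46$, now give

$$P(W\le A,\ p^S>e^{2A}p_S)\le e^{-A/6}.$$

Also $\gamma\{\gamma_S<e^{-A}p_S\}\le e^{-A}$. Since $L\ge3A$, it follows that $\gamma(\Gamma_S^c)\le2e^{-A/6}$.

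Next, assign the coordinates independently and uniformly to $m$ blocks. Draw $Z^0$ from $\gamma/|\gamma|$. Obtain $Z^j$ from $Z^{j-1}$ by resampling block $j$ from its conditional law under $\gamma$. The sequence $Z^0,\dots,Z^m$ is a monotonic chain, and its consecutive pairs have a common law. Hence $E|g_q(Z^0)-g_q(Z^1)|\le1/m$.

The complement of the first block is distributed as $S$. For $b_s=1_{\{g_q>s\}}$, this gives

$$\langle b_s,b_s-Qb_s\rangle\le\frac{|\gamma|}2E|b_s(Z^0)-b_s(Z^1)|+4e^{-A/6}.$$

Let $\mathcal E$ be the span of the eigenfunctions counted in Lemma 5. Let $a(s)$ be the squared $L^2(\gamma)$ distance from $b_s$ to $\mathcal E$. It is at most twice the left side above. Integrating over $s$,

$$\int_{-1}^1a(s)\,ds\le\frac{|\gamma|}m+16e^{-A/6}.$$

Choose $\theta\in[0,1/q)$ so that the points $s_k=-1+\theta+k/q$, $0\le k<2q$, satisfy $q^{-1}\sum_ka(s_k)\le\int_{-1}^1 a$. The function $-1+q^{-1}\sum_kb_{s_k}$ is within $1/q$ of $g_q$.

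Fix a $q^{-1/2}$-net of the unit ball of $\mathcal E$, with at most $(3\sqrt q)^{\dim\mathcal E}$ elements, extended by 0 off the support of $\gamma$. Let $h_k$ be the element nearest the projection of $b_{s_k}$. Then $1_{\{h_k>1/2\}}$ differs from $b_{s_k}$ on a set of $\gamma$-measure at most $4(a(s_k)+1/q)$. Consequently

$$h=-1+q^{-1}\sum_k1_{\{h_k>1/2\}}\quad\text{satisfies}\quad\int|g_q-h|\,d\gamma\le\frac9q+4\int_{-1}^1 a.$$

Add the error from Lemma 4 and from the discarded mass. There are at most $(3\sqrt q)^{2q\dim\mathcal E}$ possible functions $h$, and Lemma 5 gives the stated count. ∎

To obtain the sharp power of $\epsilon$, we ask for less accuracy where $W$ is large.

**Lemma 7.** Put $A_0=6\log(2d/\epsilon)$, $\Lambda=(K+A_0)/\epsilon$ and $q=\lceil e^{3\Lambda}\rceil$. There is a family $\mathcal H$ of functions $[q]^d\to[-1,1]$, depending on $\nu$, such that $\log|\mathcal H|\le e^{C\Lambda}$ and
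$$\min_{h\in\mathcal H}E|g(U)-h(Z)|\le C\epsilon\qquad\text{for all }g\in\mathcal G.$$

*Proof:* Consider the $k\ge0$ for which $A_k=2^kA_0\le\Lambda$. Put $G_0=\{W\le A_0\}$ and, for $k\ge1$, $G_k=\{A_{k-1}<W\le A_k\}$. On $G_k$ use Lemma 6 with $A=A_k$ and $m=\lceil2\Lambda/A_k\rceil$. On the rest of the cube, where $W>\Lambda/2$, use 0.

There are at most $\Lambda$ slices, and $mA_k\le3\Lambda$ on each. Piecing the approximations together therefore gives at most $\exp(e^{C\Lambda})$ functions. By Lemma 3, the error is at most

$$\frac{2(A_0+2EW^+)}\Lambda+Cd\sum_ke^{-A_k/6}+\frac{2EW^+}\Lambda\le C\epsilon.$$

Lemma 4 with $A=\Lambda$ gives $E|g(U)-g_q(Z)|\le9de^{-\Lambda/4}+2P(W>\Lambda)\le C\epsilon$. Replacing each approximation by its conditional expectation given $Z$ adds at most twice this amount. ∎

The last ingredient is the minimum distance method of Yatracos (1985), applied to empirical ranks.

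**Lemma 8.** Let $\mathcal H$ be any finite family of functions $[q]^d\to[-1,1]$. There is an estimator that uses only $\mathcal H$ and $2n$ observations, and has risk at most

$$3\min_{h\in\mathcal H}E|g(U)-h(Z)|+C\,\frac{dq+\sqrt{\log|\mathcal H|}}{\sqrt n}.$$

*Proof:* Use the first $n$ observations to form the empirical distribution functions $\hat F_i$. Substituting them in (2.1) defines a cell $\hat Z(X,\tau)$. Given these observations, $P(\hat Z\ne Z)\le2q\sum_i\|\hat F_i-F_i\|_\infty$. By the Dvoretzky–Kiefer–Wolfowitz inequality, this has mean at most $Cdq/\sqrt n$.

Regard each $h$ as the function $h(\hat Z(x,\tau))$, and attach an independent $\tau$ to each remaining observation. Choose $\hat h\in\mathcal H$ to minimize the largest absolute sample mean of $(Y-h)\sigma$, where $\sigma$ ranges over the functions $\mathrm{sgn}(h'-h'')$, $h',h''\in\mathcal H$. Let $\delta$ be the largest deviation of these $|\mathcal H|^3$ sample means from their expectations. The sub-Gaussian maximal inequality gives $E\delta\le C\sqrt{\log(2|\mathcal H|)/n}$.

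For any $h\in\mathcal H$, take $\sigma=\mathrm{sgn}(\hat h-h)$. In $L^1$ of the law of $(X,\tau)$,

$$\|\hat h-h\|_1=\langle\hat h-f,\sigma\rangle+\langle f-h,\sigma\rangle\le2\|f-h\|_1+2\delta.$$

So $\|\hat h-f\|_1\le3\|f-h\|_1+2\delta$. Averaging $\hat h$ over $\tau$ gives a function of $x$ with no larger error. ∎

**3.e. Results.** The lemmas and examples combine to give the main result.

**Theorem 1.** Let $0<\epsilon\le1/300$, $d\ge1$ and $0\le K\le\infty$. The sample size needed with a known copula satisfies

$$c\big(\min\{K,2^d\}+\log2d\big)\le\log N(\epsilon,d,K)\le C\,\frac{\min\{K,2^d\}+\log(d/\epsilon)}\epsilon.\tag{3.5}$$

If $d\ge(K+1)/\epsilon^2$, then

$$c\,\frac{K+\log d}\epsilon\le\log N(\epsilon,d,K)\le C\,\frac{K+\log d}\epsilon.\tag{3.6}$$

*Proof:* For finite $K$, Lemmas 7 and 8 give risk $C\epsilon$ from $e^{C\Lambda}$ observations. Replace $\epsilon$ by $\epsilon/C$, and use Lemma 2 when $K>2^d$. This gives the upper bound in (3.5). If $d\ge\epsilon^{-2}$, then $\log(d/\epsilon)\le\frac32\log d$, which gives the upper bound in (3.6).

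Lemma 1, with $X_1$ uniform on eight points and the other regressors constant, gives $N>4$. Inequality (2.2) with $j=1$ gives $N>d/8$. For $K\ge1$, (2.4) applies with $k=\lfloor\min\{K,2^{d-1}\}\rfloor$. Together these give the lower bound in (3.5).

For (3.6), take $j=\lfloor1/(300\epsilon)\rfloor\le\sqrt d$ in (2.2) to get $\log N\ge c(\log d)/\epsilon$. This suffices if $K<4\log d$. Otherwise (2.3) gives $\log N\ge cK/\epsilon$. ∎

**3.f. Unknown Copulas.** The family in Lemma 7 depends on $\nu$. Two further lemmas produce a larger family that does not. Let $\mathcal P_k$ be the span of the functions on $[q]^d$ that depend on at most $k$ coordinates.

**Lemma 9.** Let $\mu$ be a product probability on $[q]^d$, and let $g:[q]^d\to[-1,1]$ have $MTV(g)\le1$. For integers $m\ge2$ and $k\ge1$, some $h\in\mathcal P_k$ satisfies $\mu\{|g-h|>2/m\}\le m^2e^{-k/m}$.

*Proof:* Partition $[d]$ into blocks $I_1,\dots,I_m$, possibly empty. Write $z\sim_jz'$ if $z$ and $z'$ agree outside $I_j$. Put $V_0=0$ and

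$$V_j(z)=\max_{z'\sim_jz}\big[V_{j-1}(z')+|g(z)-g(z')|\big].$$

The increments $r_j=V_j-V_{j-1}$ are non-negative, and $\sum_jr_j=V_m\le1$. Using the definition at both $z$ and $z'$ gives $2|g(z)-g(z')|\le r_j(z)+r_j(z')$ whenever $z\sim_jz'$.

On each $\sim_j$ class, let $\phi_j$ equal the value of $g$ at a minimizer of $r_j$. Then $\phi_j$ does not depend on block $j$, and $|g-\phi_j|\le r_j$. Let $\phi$ be the average of $\phi_j$ over a uniform $j$ and a uniform assignment of coordinates to blocks. Then $|g-\phi|\le1/m$ everywhere.

In the orthogonal ANOVA decomposition under $\mu$, the component $(\phi_j)_T$ vanishes unless $T$ misses $I_j$. That event has probability $(1-1/m)^{|T|}$. By Cauchy–Schwarz, $\|\phi_T\|^2\le e^{-|T|/m}E\|(\phi_j)_T\|^2$. Hence $\sum_{|T|>k}\|\phi_T\|^2\le e^{-k/m}$. Take $h=\sum_{|T|\le k}\phi_T$ and apply Chebyshev's inequality. ∎

The next lemma is in the spirit of Austin's (2020) mixture decompositions, but gives pointwise domination.

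**Lemma 10.** Let $Z$ have law $p$ on $[q]^d$, with $J(Z)\le K$. Put $A=(K+1)/\epsilon$ and $R=\lceil e^{2A}\rceil$. There are strictly positive product probabilities $\mu_1,\dots,\mu_R$ such that $p\le2e^A\max_r\mu_r$ outside a set of $p$-measure at most $12\epsilon$.

*Proof:* Let $S$ be a uniform random subset of $[d]$, and let $T=S^c$. The quantity

$$\sum_{i\in S}H(Z_i|Z_T)+\sum_{i\in T}H(Z_i|Z_S)\tag{3.7}$$

has mean

$$\sum_iEH(Z_i|Z_{S\setminus\{i\}})\le\sum_iEH(Z_i|Z_{S\cap[i-1]})=E[H(Z_S)+H(Z_T)]\le H(Z)+K.$$

Fix an $S$ for which (3.7) is at most $H(Z)+K$.

Given $Z$, draw $Z'_T$ from $p(\cdot|Z_S)$ and, independently, $Z'_S$ from $p(\cdot|Z_T)$. Then $I(Z;Z')\le I(Z;Z'_S)+I(Z;Z'_T)\le2K$. Let $\mu_{z'}$ be the product law whose $i$th marginal is that of $p(\cdot|z'_T)$ for $i\in S$, and that of $p(\cdot|z'_S)$ for $i\in T$. Then $-E\log\mu_{Z'}(Z)$ equals (3.7). Put

$$\xi=\log\frac{P(Z|Z')}{p(Z)},\qquad\xi'=\log\frac{P(Z|Z')}{\mu_{Z'}(Z)}.$$

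We have $E\xi\le2K$ and $E\xi'\le3K$. Both $Ee^{-\xi}$ and $Ee^{-\xi'}$ are at most 1, so both negative parts have mean at most 1. By Markov's inequality, the event $\{\xi\le A,\ \xi'-\xi\le A\}$ fails with probability at most $(5K+3)/A\le5\epsilon$.

For $z$ outside a set of $p$-measure at most $10\epsilon$, this event has conditional probability at least $1/2$ given $Z=z$. For such $z$, an unconditional draw of $Z'$ satisfies $p(z)\le e^A\mu_{Z'}(z)$ with probability at least $e^{-A}/2$. All of $R$ independent draws fail with probability at most $\exp(-e^A/2)\le2\epsilon$.

Some $R$ draws therefore leave uncovered a set of measure at most $12\epsilon$. A small perturbation makes their marginals positive at the cost of the factor 2. ∎

**Theorem 2.** For $0<\epsilon\le1/2$, $d\ge1$ and $0\le K<\infty$,

$$\log N^*(\epsilon,d,K)\le C\epsilon^{-3}(K+1)(K+\log2d).$$

*Proof:* Take $A$ and $R$ as in Lemma 10. Put $m=\lceil1/\epsilon\rceil$, $k=\lceil6mA\rceil$ and $q=\lceil e^{3A}(d/\epsilon)^{12}\rceil$. Lemmas 3 and 4, at level $A+4\log(d/\epsilon)$, give $E|g(U)-g_q(Z)|\le C\epsilon$.

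Let $h_r\in\mathcal P_k$ approximate $g_q$ under $\mu_r$ as in Lemma 9. Put $h(z)=h_{r(z)}(z)$, where $r(z)$ is the least index maximizing $\mu_r(z)$. Then

$$p\{|g_q-h|>2/m\}\le12\epsilon+2e^ARm^2e^{-k/m}\le C\epsilon.$$

After clipping $h$ to $[-1,1]$ and rounding it down to a multiple of $1/m$, we have $E|g(U)-h(Z)|\le C\epsilon$.

Let $\mathcal H$ consist of all functions obtainable in this way from arbitrary positive product laws $\mu_r$ and arbitrary $h_r\in\mathcal P_k$. It does not depend on $\nu$. Since $\log\mu_r\in\mathcal P_1$, each member is determined by at most $R^2+(2m+1)R$ sets of the form $\{\psi\ge0\}$, $\psi\in\mathcal P_k$.

These sets form a class of VC dimension at most $\dim\mathcal P_k\le(2dq)^k$. By Sauer's lemma, there are at most $(q^d+1)^{(2dq)^k}$ of them. Thus $\log|\mathcal H|\le\exp(Ck\log(2dq))$, and $k\log(2dq)\le C\epsilon^{-3}(K+1)(K+\log 2d)$. Apply Lemma 8 and rescale $\epsilon$. ∎

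## 4. EXAMPLES

**4.a. Targets.** The indicator of a box has $MTV\le2$, however many regressors it involves. A tree ensemble therefore has $MTV$ at most twice the sum of its absolute leaf values. On $[-1,1]^d$, a network $\sum_k\beta_k\sigma(a_k'x+b_k)$ with 1-Lipschitz $\sigma$ has $MTV\le2\sum_k|\beta_k|\,\|a_k\|_1$. A monotone recoding of individual regressors never increases $MTV$. After rescaling, all such targets are covered.

**4.b. Independent regressors.** When $K=0$ there is only one copula, so $N=N^*$. For $\epsilon\le1/300$ and $d\ge\epsilon^{-2}$, Theorem 1 says that $d^{\Theta(1/\epsilon)}$ observations are necessary and sufficient. In this case a polynomial upper bound is also within reach of the low-degree methods of footnote 2.

It matters that Stinchcombe's paths may run in every orthant. If variation is bounded only along increasing paths, the requirement is at least $2^{c\sqrt d}$ at fixed small error, even for independent fair coins (Blais et al. 2015).

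**4.c. Factor models.** If the regressors are independent given a latent variable $\Phi$, then $I(X_S;X_{S^c})\le I(X;\Phi)$. A mixture of $r$ product designs therefore has $J\le\log r$.

Now let $X_i=\lambda_i'\Phi+e_i$, where $\Phi\in\mathbb R^r$ has any law with identity covariance and the $e_i$ are independent Gaussians, independent of $\Phi$. Suppose $\|\lambda_i\|^2\le s\,\mathrm{Var}(e_i)$ and $\mathrm{Var}(e_i)>0$. The Gaussian maximum entropy bound gives

$$J(X)\le I(X;\Phi)\le\frac r2\log(1+sd).$$

With a known copula, $((1+s)d/\epsilon)^{Cr/\epsilon}$ observations suffice. This is polynomial in $d$ even when every pair of regressors is highly correlated.

**4.d. Unknown Gaussian copulas.** Suppose the marginals are continuous and the copula is Gaussian, with unknown correlation matrix $\Sigma$ and $J\le K$. Since $I(U_i;U_{[d]\setminus\{i\}})=\frac12\log(\Sigma^{-1})_{ii}$, we have $\|\Sigma^{-1}\|\le de^{2K}$.

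Put $\delta=c\epsilon d^{-2}e^{-2K}$. The sine transform of Kendall's tau estimates all entries of $\Sigma$ within $\delta$, with probability at least $1-\epsilon$, from $C\delta^{-2}\log(d/\epsilon)$ observations. Choose a correlation matrix $\Sigma'$ with $J\le K$ that is entrywise within $\delta$ of the estimate, or the identity if there is none. When the estimate is accurate, the Gaussian divergence formula and Pinsker's inequality put the two copulas within total variation distance $C\|\Sigma^{-1}\|\,\|\Sigma'-\Sigma\|_F\le\epsilon$.

The family that Lemma 7 builds for $\Sigma'$ then has error at most $C\epsilon$ under $\Sigma$. Apply Lemma 8 to fresh data. In all, $\exp(C(K+\log(d/\epsilon))/\epsilon)$ observations suffice. In particular, when the factors in §4.c are Gaussian, the polynomial bound requires knowledge only of $r$ and $s$.

## 5. COMPLEMENTS

**5.a. Other Losses.** Clipping an estimator to $[-1,1]$ does not raise its error, and then $|\hat f-f|^p\le2^{p-1}|\hat f-f|$. At fixed small error, the order $\min\{K,2^d\}+\log2d$ therefore holds for every $L^p$ loss, $1\le p<\infty$. The sharp dependence on $\epsilon$ in (3.6) is proved only for absolute error.

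**5.b. Least Squares.** It does not suffice to minimize squared residuals subject to $MTV\le1$. Take $n\le e^{d/20}$ uniform points of $\{0,1\}^d$. An ordered triple is a monotonic chain with probability $(3/4)^d$, so with probability tending to 1 none is. Any responses in $[-\frac14,\frac14]$ are then fitted exactly by a member of $\mathcal F_d$ that vanishes off the sample.

**5.c. What Remains Open.**

(1) For a general unknown copula and fixed small $\epsilon$, our bounds differ by a factor of order $K+1$ in the exponent. When $K\asymp\log d$, they do not decide between polynomial and quasi-polynomial growth.

(2) Theorem 1 describes the worst design with a given bound on $J$. Particular designs can be easier. For example, $d$ lags of an autoregression typically have $J$ of order $d$, and methods based on mixing may suit them better.

(3) The estimators of §3 search very large finite families. No claim is made about computation.

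## 6. CONCLUSIONS

A bound on causal efficacy limits the target along monotonic paths. Its statistical value depends on whether those paths connect the places where the data fall. Cut information measures how badly a design can obstruct them. At fixed small error and with a known copula, the worst-case sample size is polynomial in $d$ and exponential in the cut information, up to a doubly exponential ceiling.

Stinchcombe's diagnosis is thus correct for independent regressors and for Gaussian factor models with few factors and bounded signal-to-noise ratios, with no smoothness assumption. For unrestricted designs, bounded efficacy leaves a doubly exponential curse.

## REFERENCES

Arora, S., B. Barak and D. Steurer (2010). Subexponential algorithms for unique games and related problems. *FOCS*.

Austin, T. (2020). Multi-variate correlation and mixtures of product measures. *Kybernetika* 56. arXiv:1809.10272.

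Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.

Biau, G. (2026). Influence as soft sparsity: Estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648.

Blais, E., C. Canonne, I. Oliveira, R. Servedio and L.-Y. Tan (2015). Learning circuits with few negations. *RANDOM*.

Chandrasekaran, G., J. Gaitonde, A. Moitra and A. Vasilyan (2026). Low-degree learning from localization schemes. arXiv:2604.06109.

Fang, B., A. Guntuboyina and B. Sen (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.* 49.

Feige, U., V. Mirrokni and J. Vondrák (2011). Maximizing non-monotone submodular functions. *SIAM J. Comput.* 40.

Harms, N. and Y. Yoshida (2020). Downsampling for testing and learning in product distributions. arXiv:2007.07449.

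Kanade, V. and E. Mossel (2015). MCMC learning. *COLT*. arXiv:1307.3617.

Kruskal, J. (1953). Monotonic subsequences. *Proc. Amer. Math. Soc.* 4.

Linial, N., Y. Mansour and N. Nisan (1993). Constant depth circuits, Fourier transform, and learnability. *J. ACM* 40.

Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference* 139.

Stinchcombe, M. B. Causal efficacy and the curse of dimensionality. Manuscript.

Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
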